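\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pwr}{\mathcal{P}}
\newcommand{\tr}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Power Function Bound for\\
Value Function Approximation in Native Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouland, Niu, Paruchuri, Kurdila, Burns and Schuster bounded the error of a
convergent Galerkin approximation of a value function, in the norm of a
reproducing kernel Hilbert space, by the power function of the centers. Their
proof compares the Galerkin solution with the kernel interpolant and then
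appeals to a superconvergence theorem for interpolation. This paper proves the
result with no estimate for that interpolant. For a single kernel section the
bound is immediate, because the power function is the distance from the section
to the space of approximants. The value function is an integral of sections, so
the triangle inequality completes the proof.
\end{abstract}

\section{Introduction}

Let the state $x(t)\in\RR^d$ of a plant respond to an input $u(t)\in\RR^m$
according to
\[
\dot x=f(x)+g(x)u .
\]
A stabilizing feedback $u=\mu(x)$ is judged by its value function $v$, the
integral along the closed-loop trajectory of the running cost
$r(x,u)=Q(x)+u^\tr Ru$, with $Q$ and $R$ positive definite. When $v$ is
continuously differentiable, it solves the linear equation
\begin{equation}\label{eq:op}
Av:=(f+g\mu)^\tr\nabla v=b,\qquad b(x):=-r(x,\mu(x)).
\end{equation}
Policy iteration (PI) alternates between solving \eqref{eq:op} and replacing
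$\mu$ by $-\frac12R^{-1}g^\tr\nabla v$.

Galerkin methods for \eqref{eq:op} were studied in \cite{beard,abu}. Bouland et
al.\ \cite{bouland} took the approximants from a reproducing kernel Hilbert
space, or native space, and obtained a rate of convergence that is explicit in
the centers of the basis. An online counterpart appears in \cite{niu}. Our
subject is the main result of \cite{bouland}, which is Theorem~2 there.

Its proof has two stages. First, the theory of projection methods
\cite[Ch.~13]{kress} bounds the Galerkin error by the interpolation error.
Second, the interpolation error is estimated in the native norm by a reference
to the proof of \cite[Thm.~11.23]{wendland}. That proof is Schaback's
rate-doubling argument \cite{schaback99,schaback18}, a duality argument of
Aubin--Nitsche type. Its most concise form known to us is
\cite[Thm.~8]{karvonen}, and inserting this form in the second stage gives the
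simplest earlier proof that we know.

\subsection{Summary of New Results}

We show that the second stage is unnecessary. The regularity hypothesis of
\cite{bouland} says that $v=\int_\Omega\knl_x\,q(x)\,dx$ is a superposition of
kernel sections $\knl_x$. The Galerkin error depends linearly on the solution,
so we estimate it for one section and integrate. This gives
\[
\|v-v_N\|_H\le M\int_\Omega\Pwr_N(x)\,|q(x)|\,dx ,
\]
where $v_N$ is the Galerkin solution and $\Pwr_N$ is the power function. Two
points deserve mention.
\begin{enumerate}
\item Every conclusion of \cite[Thm.~2]{bouland} follows, with no added
hypothesis.
\item The proof uses no interpolation error estimate and no duality argument.
It also does without the adjoint of $A$, its compactness, and the coordinate
realizations developed in \cite{bouland}. It retains the uniform boundedness
principle, which enters \cite{bouland} through \cite{kress}.
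\end{enumerate}

The contribution is the shorter route, and its ingredients are standard. The
power function is treated as a distance in the analysis of greedy kernel
algorithms \cite{kanagawa,santin}. Writing a function as an average of
dictionary elements is a familiar device in nonlinear approximation
\cite{barron}. For the \emph{orthogonal} projection, estimates of the above
type are known both from rate doubling and from kernel quadrature
\cite{kanagawa,santin}.

\section{Theoretical Foundations}

\subsection{Symbols and Definitions}

The set $\Omega\subset\RR^d$ is compact and is the closure of its nonempty
interior. Its Lebesgue measure is $|\Omega|$, and $L^p$ stands for
$L^p(\Omega)$. We use two textbook facts about Banach spaces \cite{yosida}.

\emph{Uniform boundedness.} If $T_N:X\to Y$ are bounded linear operators and
$\sup_N\|T_Nw\|<\infty$ for each $w\in X$, then $\sup_N\|T_N\|<\infty$.

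\emph{Vector-valued integrals.} If $F:\Omega\to X$ is continuous and
$q\in L^1$, then the Bochner integral $\int_\Omega Fq\,dx$ exists in $X$,
commutes with bounded linear operators, and has norm at most
$\int_\Omega\|F\|\,|q|\,dx$.

\subsection{Reproducing Kernels and Native Spaces}

Let $\knl\in C^2(\Omega\times\Omega)$ be a symmetric positive semidefinite
kernel. Its native space $H$ is the Hilbert space of functions on $\Omega$ in
which the sections $\knl_x:=\knl(x,\cdot)$ have dense span and satisfy
$w(x)=(w,\knl_x)_H$. The map $x\mapsto\knl_x$ is continuous, since
\begin{equation}\label{eq:diff}
\|\knl_x-\knl_y\|_H^2=\knl(x,x)-2\knl(x,y)+\knl(y,y).
\end{equation}
For $q\in L^1$, the function $(\calK q)(y):=\int_\Omega\knl(y,x)q(x)\,dx$ is
therefore the element
\begin{equation}\label{eq:sup}
\calK q=\int_\Omega\knl_x\,q(x)\,dx
\end{equation}
of $H$, as one sees by evaluating the right side at $y$.

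For each $N\in\NN$ choose centers $\Xi_N=\{\xi_1,\dots,\xi_N\}\subset\Omega$.
These sets need not be nested. Let $H_N$ be the span of
$\knl_{\xi_1},\dots,\knl_{\xi_N}$, and let $\Pi_N$ be the orthogonal projection
onto $H_N$. The power function is the distance from $\knl_x$ to $H_N$,
\begin{equation}\label{eq:power}
\Pwr_N(x):=\|\knl_x-\Pi_N\knl_x\|_H .
\end{equation}
By Pythagoras this equals $\sqrt{\knl(x,x)-\knl_N(x,x)}$, the expression used
in \cite{bouland}, where $\knl_N(x,y):=(\Pi_N\knl_x,\Pi_N\knl_y)_H$.

\section{Offline Approximation in a Native Space}

\subsection{The Operator Framework}

As in \cite{bouland}, the functions $f$, $g$ and $\mu$ are continuous on
$\Omega$. We do not need them to be multipliers of $H$. Put $\psi:=f+g\mu$.
Since $H$ embeds continuously in $C^1(\Omega)$ (see the Appendix), the formula
$Aw=\psi^\tr\nabla w$ defines a bounded operator $A:H\to L^2$.

\subsection{Offline Approximations}

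Given $b\in L^2$, a Galerkin solution is an element $v_N\in H_N$ with
\begin{equation}\label{eq:gal}
(Av_N,Ap)_{L^2}=(b,Ap)_{L^2}\quad\text{for all }p\in H_N .
\end{equation}
The offline persistence of excitation (PE) condition asks for constants
$\beta(N)>0$ such that
\begin{equation}\label{eq:pe}
\Big\|A\sum_{i=1}^N\alpha_i\knl_{\xi_i}\Big\|_{L^2}^2\ge\beta(N)\,|\alpha|^2
\quad\text{for all }\alpha\in\RR^N .
\end{equation}
This is the inequality
$\int_\Omega\Phi^\tr\psi\psi^\tr\Phi\,dx\ge\beta(N)I_N$ of \cite{bouland},
where the matrix $\Phi$ has columns $\nabla\knl_{\xi_i}$.

The Galerkin method is \emph{convergent} if, for every $w\in H$, the Galerkin
solutions with right side $Aw$ tend to $w$ in $H$. This is the notion from
\cite[Ch.~13]{kress} that is invoked in \cite{bouland}. It is a property of the
method, as opposed to convergence for one particular right side; see
\cite{kindermann} for this distinction.

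\subsection{Offline Rates of Convergence}

\begin{theorem}[cf.\ {\cite[Thm.~2]{bouland}}]\label{th:main}
Suppose that \eqref{eq:pe} holds for every $N$. Then \eqref{eq:gal} has exactly
one solution $v_N$ for every $N$. If the Galerkin method is convergent, there
is a constant $M$, independent of $N$, $v$ and $q$, such that
\begin{equation}\label{eq:main}
\|v-v_N\|_H\le M\int_\Omega\Pwr_N(x)\,|q(x)|\,dx
\end{equation}
whenever $Av=b$ and $v=\calK q$ with $q\in L^1$.
\end{theorem}

\begin{proof}
By \eqref{eq:pe}, the form $(Ap,Ap')_{L^2}$ is an inner product on $H_N$. Let
$\{p_j\}$ be an orthonormal basis for it. Equation \eqref{eq:gal} says exactly
that the $j$th coordinate of $v_N$ is $(b,Ap_j)_{L^2}$. This proves existence
and uniqueness, and shows that the Galerkin error for an exact solution
$w\in H$ is
\[
\Err_Nw:=w-\sum_j(Aw,Ap_j)_{L^2}\,p_j .
\]
The operator $\Err_N$ is linear, bounded, and zero on $H_N$. If the method is
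convergent, then $M:=\sup_N\|\Err_N\|$ is finite by uniform boundedness. Apply
$\Err_N$ to \eqref{eq:sup} and use \eqref{eq:power}:
\begin{align*}
\|v-v_N\|_H
&\le\int_\Omega\|\Err_N\knl_x\|_H\,|q(x)|\,dx\\
&=\int_\Omega\|\Err_N(\knl_x-\Pi_N\knl_x)\|_H\,|q(x)|\,dx\\
&\le M\int_\Omega\Pwr_N(x)\,|q(x)|\,dx .\qedhere
\end{align*}
\end{proof}

\noindent\underline{Observations}:

\smallskip
\noindent(1) \emph{The bounds as stated in \cite{bouland}.} Let $q\in L^2$.
The right side of \eqref{eq:main} is at most
$M\|q\|_{L^1}\sup_\Omega\Pwr_N$, and
$\|q\|_{L^1}\le|\Omega|^{1/2}\|q\|_{L^2}$. Hence
\begin{align}
\|v-v_N\|_H&\le C_1\sup_{x\in\Omega}\Pwr_N(x)\,\|q\|_{L^2},\label{eq:q}\\
\|v-v_N\|_H&\le C_2\sup_{x\in\Omega}\Pwr_N(x)\,\|v\|_H,\label{eq:v}
\end{align}
with $C_1=M|\Omega|^{1/2}$ and $C_2=M\|q\|_{L^1}/\|v\|_H$. If $v=0$, then
$v_N=0$ and any $C_2$ will do. Neither constant depends on $N$. These are the
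two bounds of \cite[Thm.~2]{bouland}, where $q$ is fixed and is written
$\calK^{-1}v$. They are joined there by an equality sign, which must be read as
allowing a change of constant, since $\|v\|_H\ne\|q\|_{L^2}$ in general. The
finer bound by $\|\Pwr_N\|_{L^2}\|q\|_{L^2}$ found inside that proof follows
from \eqref{eq:main} by the Cauchy--Schwarz inequality.

\smallskip
\noindent(2) \emph{The constant $C_2$ must depend on $v$.} Suppose that one
constant served in \eqref{eq:v} for all $v\in\calK(L^2)$, with $b=Av$. This
subspace is dense in $H$, because $(w,\calK w)_H=\int_\Omega w^2dx>0$ for every
nonzero $w\in H$. So $\|\Err_N\|\le C_2\sup_\Omega\Pwr_N$. Now the operators
$\Err_N$ are uniformly bounded and tend to zero pointwise, hence uniformly on
the compact set $\{\knl_x:x\in\Omega\}$. As
$\Pwr_N(x)\le\|\Err_N\knl_x\|_H$, we get $\|\Err_N\|<1$ for large $N$. Then the
finite rank operator $I-\Err_N$ is invertible. This is impossible, since
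\eqref{eq:pe} forces $\dim H=\infty$.

\smallskip
\noindent(3) \emph{Comparison with the earlier proof.} In its shortest form,
that proof establishes solvability and uniform boundedness, deduces
$\|v-v_N\|_H\le M\|e\|_H$ for the interpolation residual $e:=v-\Pi_Nv$, and
then argues that
\[
\|e\|_H^2=(e,v)_H=(e,q)_{L^2}\le\|e\|_H\,\|\Pwr_N\|_{L^2}\,\|q\|_{L^2}.
\]
These three steps need the orthogonality of the residual, the identification of
$\calK$ with the adjoint of the embedding $H\to L^2$, and the pointwise
interpolation error theorem applied to $e$ itself. Both proofs subtract an
element of $H_N$ inside $\Err_N$, as in the classical lemmas of Lebesgue and
C\'ea. When this is done for $v$, the quantity $\|e\|_H$ remains to be
estimated. When it is done for $\knl_x$, what remains is already the power
function.

\smallskip
\noindent(4) \emph{The convergence hypothesis.} The proof uses only that each
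sequence $\Err_Nw$ is bounded. In particular, it applies if uniform boundedness
of the Galerkin projections is assumed outright. Convergence is a real
restriction, here as in \cite{bouland}. If $H$ contains the constants, as it
does for Sobolev--Mat\'ern kernels, then $A1=0$ and $\Err_N1=1$, so the method
is not convergent. Corollary~\ref{cor:control} below has a weaker hypothesis
that is free of this particular obstruction. We do not verify either hypothesis
for a specific kernel.

\medskip
We finish with the two consequences drawn in \cite{bouland}, namely its
Corollary~1 and the rate in its Theorem~3. Let
$h_N:=\sup_{x\in\Omega}\min_{\xi\in\Xi_N}|x-\xi|$ be the fill distance. For
standard kernels on regular domains, estimates of the form
\begin{equation}\label{eq:fill}
\sup_{x\in\Omega}\Pwr_N(x)^2\le c\,\calF(h_N)
\end{equation}
are listed in \cite[Table~11.1]{wendland}.

\begin{corollary}\label{cor:fill}
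Under the hypotheses for \eqref{eq:main}, if \eqref{eq:fill} holds, then
\[
\|v-v_N\|_H\le M\|q\|_{L^1}\sqrt{c\,\calF(h_N)} .
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:fill} in \eqref{eq:main}.
\end{proof}

The PI update $Tw:=-\frac12R^{-1}g^\tr\nabla w$ is a bounded linear operator
from $H$ to $C(\Omega;\RR^m)$, and it annihilates any constants in $H$. The
exact and computed new policies are $Tv$ and $Tv_N$.

\begin{corollary}\label{cor:control}
Suppose that \eqref{eq:pe} holds for every $N$ and that
$\sup_N\|T\Err_Nw\|_\infty<\infty$ for every $w\in H$, as is the case for a
convergent method. Then there is a constant $M_T$ such that
\[
\|Tv-Tv_N\|_\infty\le M_T\int_\Omega\Pwr_N(x)\,|q(x)|\,dx
\]
for all $N$, whenever $Av=b$ and $v=\calK q$ with $q\in L^1$. Under
\eqref{eq:fill}, the policy error is $O(\sqrt{\calF(h_N)})$.
\end{corollary}

\begin{proof}
The operators $T\Err_N$ are bounded and vanish on $H_N$, and
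$M_T:=\sup_N\|T\Err_N\|$ is finite by uniform boundedness. Use them in place of
$\Err_N$ in the last display of the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Conclusion}

The power function bound for offline value function approximation does not
depend on the superconvergence theory of kernel interpolation. It holds for any
uniformly bounded family of linear error operators that vanish on the spaces of
approximants, because it holds for each kernel section and is preserved by
integration. Deciding which kernels and centers make the Galerkin error
operators uniformly bounded is a separate question, which the theorem leaves as
a hypothesis.

\section{Appendix}

The boundedness of $A$ and $T$ comes from the following known embedding, a
special case of \cite[Thm.~1]{zhou}. We include a proof to keep the paper
self-contained. Derivatives on the boundary of $\Omega$ are understood as
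continuous extensions from the interior.

\begin{lemma}\label{lem:emb}
The space $H$ embeds continuously in $C^1(\Omega)$.
\end{lemma}

\begin{proof}
Let $B:=[\partial^2\knl/\partial x_i\partial y_j]$, and let $\Lambda^2$ be the
maximum of its spectral norm on $\Omega\times\Omega$. For an interior point
$x$, a unit vector $a$ and small $t>0$, identity \eqref{eq:diff} gives
\[
\|\knl_{x+ta}-\knl_x\|_H^2
=\int_0^t\!\!\int_0^t a^\tr B(x+\sigma a,x+\tau a)\,a\,d\sigma\,d\tau ,
\]
which is at most $\Lambda^2t^2$. So
$|w(x+ta)-w(x)|\le\Lambda t\|w\|_H$ for all $w\in H$. A finite combination $w$
of sections is of class $C^1$, and therefore satisfies
$|\nabla w|\le\Lambda\|w\|_H$ on $\Omega$, as well as
$|w(x)|\le\knl(x,x)^{1/2}\|w\|_H$. Such combinations are dense in $H$ and
$C^1(\Omega)$ is complete, so both bounds extend to $H$.
\end{proof}

Continuity of $\psi$ is not essential in Theorem~\ref{th:main}. It suffices
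that $A$ map $H$ into $L^2$, which the Galerkin formulation presupposes. Indeed,
$w_n\to w$ in $H$ implies $Aw_n\to Aw$ pointwise by Lemma~\ref{lem:emb}, so $A$
has closed graph and is bounded.

\begin{thebibliography}{99}

\bibitem{beard}
R.~W. Beard, G.~N. Saridis, and J.~T. Wen, ``Galerkin approximations of the
generalized Hamilton--Jacobi--Bellman equation,'' \emph{Automatica}, vol.~33,
no.~12, pp.~2159--2177, 1997.

\bibitem{abu}
M.~Abu-Khalaf and F.~L. Lewis, ``Nearly optimal control laws for nonlinear
systems with saturating actuators using a neural network HJB approach,''
\emph{Automatica}, vol.~41, no.~5, pp.~779--791, 2005.

\bibitem{bouland}
A.~Bouland, S.~Niu, S.~T. Paruchuri, A.~Kurdila, J.~Burns, and E.~Schuster,
``Rates of convergence in a class of native spaces for reinforcement learning
and control,'' arXiv:2309.07383, 2023; also in \emph{IEEE Control Systems
Letters}. Theorem numbers refer to the arXiv version.

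\bibitem{niu}
S.~Niu, A.~Bouland, H.~Wang, F.~Fotiadis, A.~Kurdila, A.~L'Afflitto, S.~T.
Paruchuri, and K.~G. Vamvoudakis, ``Convergence rates of online critic value
function approximation in native spaces,'' arXiv:2405.05887, 2024.

\bibitem{kress}
R.~Kress, \emph{Linear Integral Equations}. Springer, 1989.

\bibitem{wendland}
H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press,
2004.

\bibitem{schaback99}
R.~Schaback, ``Improved error bounds for scattered data interpolation by radial
basis functions,'' \emph{Mathematics of Computation}, vol.~68, pp.~201--216,
1999.

\bibitem{schaback18}
R.~Schaback, ``Superconvergence of kernel-based interpolation,''
arXiv:1607.04219, 2016.

\bibitem{karvonen}
T.~Karvonen, G.~Santin, and T.~Wenzel, ``General superconvergence for
kernel-based approximation,'' arXiv:2505.11435, 2025.

\bibitem{kanagawa}
M.~Kanagawa and P.~Hennig, ``Convergence guarantees for adaptive Bayesian
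quadrature methods,'' in \emph{Advances in Neural Information Processing
Systems}, 2019; arXiv:1905.10271.

\bibitem{santin}
G.~Santin, T.~Karvonen, and B.~Haasdonk, ``Sampling based approximation of
linear functionals in reproducing kernel Hilbert spaces,'' arXiv:2004.00556,
2020.

\bibitem{barron}
A.~R. Barron, ``Universal approximation bounds for superpositions of a
sigmoidal function,'' \emph{IEEE Transactions on Information Theory}, vol.~39,
no.~3, pp.~930--945, 1993.

\bibitem{yosida}
K.~Yosida, \emph{Functional Analysis}, 6th~ed. Springer, 1980.

\bibitem{kindermann}
S.~Kindermann, ``Projection methods for ill-posed problems revisited,''
arXiv:1507.03364, 2015.

\bibitem{zhou}
D.-X. Zhou, ``Derivative reproducing properties for kernel methods in learning
theory,'' \emph{Journal of Computational and Applied Mathematics}, vol.~220,
no.~1--2, pp.~456--463, 2008.

\end{thebibliography}
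\end{document}
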